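\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\WADD}{\textup{WADD}}
\newcommand{\ARL}{\textup{ARLFA}}
\newcommand{\POR}{\textup{POR}}
\newcommand{\mE}{m\textup{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{A Short Proof of Optimality for Quickest Change Detection with Cost-Constrained Experiment Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quickest change detection with cost-constrained experiment design, an observer selects one of $m$ experiments at every step and has a budget for how often each may be used before the change. Lubenia and Banerjee introduced the $m$E-CUSUM algorithm for this problem. Their main theorem says that the algorithm meets the false alarm constraint and the budgets, that its worst-case delay exceeds that of the CUSUM algorithm for the best experiment by at most a constant, and that it is asymptotically optimal. This paper gives a short proof that treats all $m$ at once and quotes no result from the theory of change detection. A Chernoff bound replaces the analysis of repeated sequential tests and makes the constant explicit. A single use of Jensen's inequality replaces the general theory of lower bounds. The same proof covers the data-efficient algorithm. Two boundary cases of the original statement are corrected.
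\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} quickest change detection (QCD), the law of a data stream changes at an unknown time, and an alarm should follow promptly without being raised too often beforehand. With one source of data, Page's cumulative sum (CUSUM) algorithm solves the minimax version of the problem \cite{page,lorden71,moustakides}.

Lubenia and Banerjee \cite{LB} allow $m$ experiments of different quality and limit the fraction of the pre-change time given to each. Their $m$E-CUSUM algorithm runs a CUSUM statistic on the best experiment. Whenever a statistic becomes negative, the algorithm turns for a limited time to the next experiment down. The main theorem \cite[Theorem~3]{LB} asserts that this algorithm is feasible and asymptotically optimal, and that the cheaper experiments add only a bounded amount of delay.

The argument in \cite{LB} is given for $m=2$ and $m=3$ and is omitted for general $m$. It relies on Lorden's analysis of the CUSUM algorithm \cite{lorden71}, on the delay analysis of the data-efficient CUSUM algorithm \cite{BV}, and on Lai's theory of lower bounds \cite{lai}. The proof below needs none of these. It rests on three observations.
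\begin{itemize}
\item The $n$th observation of the best experiment can trigger a switch only if the sum of its first $n$ log-likelihood ratios is negative. After the change this has probability at most $\rho^n$, where $\rho<1$. The added delay is therefore bounded by a geometric series.
\item A lower experiment never affects the statistic of a higher one. The budgets can therefore be met exactly, one at a time, by the intermediate value theorem.
\item Jensen's inequality, applied to a randomly chosen change point, shows that any policy with worst-case delay $W$ has mean time to false alarm at most $We^{IW+1}$. Here $I$ is the largest Kullback--Leibler divergence. This step uses no limit theorem and no maximal inequality.
\end{itemize}

Section~\ref{sec:prob} states the problem. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:main} contains the whole proof of the main theorem. Section~\ref{sec:second} is a supplement on second-order optimality. Section~\ref{sec:de} treats data efficiency.

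\subsection{Prior Work}

The use of undershoots to control sampling comes from Banerjee and Veeravalli \cite{BV}, who analyze their algorithm as a succession of sequential probability ratio tests. We keep two ideas from \cite{BV,LB}: deleting the time spent below zero leaves an ordinary CUSUM statistic, and the sampling fractions are ratios of means over a renewal cycle. Our supermartingale proof of the false alarm bound is standard (compare \cite[Lemma~1]{VFM}). So are the Chernoff bound, the coupling of two CUSUM statistics, and the use of Wald's identity with truncated increments. The sequel \cite{LB2} treats unknown post-change laws and takes its lower bound and its result on the budgets from \cite{LB}.

The usual proof of the lower bound, due to Lai \cite{lai}, finds a time window in which a false alarm is unlikely, changes measure in that window, and controls the maximum of the log-likelihood ratio. Veeravalli, Fellouris, and Moustakides \cite[Theorem~1]{VFM} apply Lai's theorem to adaptively chosen experiments under a second moment assumption. Ram and Ramdas \cite{RR} use the window method for a single experiment with first moments only.

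The closest result to our Theorem~\ref{thm:lower} is due to Ramdas \cite[Proposition~4.7]{ramdas}. He proves an inequality of the same form for i.i.d.\ models, under a fixed-horizon bound on the probability of false alarm. Cao \cite{cao} randomizes the change point with history-dependent weights, also under a fixed-horizon condition. Here only the mean time to false alarm is constrained. We handle this by weighting the change point $k$ by the probability that no alarm precedes $k$, a weighting familiar from the Shiryaev--Roberts procedure \cite{PT}. The weights in Section~\ref{sec:second} are those of Moustakides \cite{moustakides}.

\section{Problem Formulation}
\label{sec:prob}

At time $n$, experiment $i\in\{1,\dots,m\}$ yields an observation $X_n^i$, independent of the past, with density $f_0^i$ if $n<\nu$ and $f_1^i$ if $n\ge\nu$. We write $\Pb_\nu$ and $\E_\nu$ for probability and expectation, with $\nu=\infty$ meaning no change. Let $\ell_i=\log(f_1^i/f_0^i)$. We assume throughout that
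\begin{equation}
\label{eq:order}
0<D(f_1^1\,\Vert\,f_0^1)\le\dots\le D(f_1^m\,\Vert\,f_0^m)=:I<\infty .
\end{equation}
This is the standing ordering of \cite{LB} and the hypothesis of its Theorems~1 and~2. (Its later theorems print some of the divergences with the arguments reversed.)

Let $\F_n$ be generated by the experiments chosen and the values observed up to time $n$. A policy $\Psi$ selects the experiment $U_n$ on the basis of $\F_{n-1}$, possibly at random, and raises an alarm at an $(\F_n)$-stopping time $\tau\ge1$. Its average run length to false alarm, worst-case average detection delay, and pre-change observation ratios are
\begin{align*}
\ARL(\Psi)&=\E_\infty[\tau],\\
\WADD(\Psi)&=\sup_{\nu\ge1}\esssup\E_\nu[(\tau-\nu+1)^+\mid\F_{\nu-1}],\\
\POR_i(\Psi)&=\limsup_{n\to\infty}\frac1n\sum_{k<n}\Pb_\infty(U_k=i).
\end{align*}
As in \cite{LB}, the last quantity is computed with the alarm disabled. Given $\gamma>1$ and budgets $\beta_1,\dots,\beta_m$ with sum $1$, the problem is
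\begin{equation}
\label{eq:problem}
\min_\Psi\ \WADD(\Psi)\quad\text{s.t.}\quad \ARL(\Psi)\ge\gamma,\quad \POR_i(\Psi)\le\beta_i\ \text{ for all } i.
\end{equation}
An experiment with zero budget is removed from the list, so that all $\beta_i$ are positive (see Remark~\ref{rem:statement}).

\section{QCD with Multiple-Experiment Design}

\subsection{The $m$\textup{E-CUSUM} Algorithm}
\label{sec:alg}

We write \cite[Algorithm~6]{LB} as a recursive procedure. The variable $x$ is the statistic of \cite{LB} measured from its current zero level.

\begin{algorithm}[$m$E-CUSUM: $\Psi_{\mE}$]
Fix a threshold $A>0$, scale factors $a_2,\dots,a_m>0$, and limits $N_1,\dots,N_{m-1}\ge0$. Put $N_m=\infty$. A \emph{test of level $j$ and height $h$} starts its own statistic at $x=0$ and repeats the following steps at most $N_j$ times.
\begin{enumerate}
\item Perform experiment $j$ and add the log-likelihood ratio of the observation to $x$.
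\item If $x>h$, end the test.
\item If $x<0$, run a test of level $j-1$ and height $a_j|x|$ (omitted when $j=1$), and then set $x=0$.
\end{enumerate}
The policy $\Psi_{\mE}$ runs one test of level $m$ and height $A$. Its alarm time $\tau_{\mE}$ is the end of that test.
\end{algorithm}

A non-integer limit $N_j$ permits $\lfloor N_j\rfloor$ repetitions, and one more with probability $N_j-\lfloor N_j\rfloor$. Each test has its own coin for this, tossed at the start of the time slot in which it is needed. The last permitted repetition includes step~3, in agreement with the bound $N_Y+N_YN_X$ and Table~I of \cite{LB}.

\subsection{Analysis and Optimality of the $m$\textup{E-CUSUM} Algorithm}
\label{sec:main}

Under $\Pb_\infty$ or $\Pb_1$ we may suppose that each test reads its own i.i.d.\ sequence, independent of the others. A test passes no information back to the test that started it. So if $Z_1,Z_2,\dots$ are the log-likelihood ratios read at level $m$, the values of $x$ after step~1 at that level are
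\[
C_n=C_{n-1}^++Z_n,\qquad C_0=0 .
\]
The number of observations at level $m$ is $T=\inf\{n:C_n>A\}$, which is the stopping time of the CUSUM algorithm $\Psi_{\textup C}$ for experiment $m$. Note that $C_n\ge S_n:=Z_1+\dots+Z_n$.

Let $\rho=\int\sqrt{f_0^mf_1^m}$. Then $\rho<1$ by the Cauchy--Schwarz inequality, and $\E_\infty[e^{Z_1/2}]=\E_1[e^{-Z_1/2}]=\rho$. Markov's inequality gives
\begin{equation}
\label{eq:chernoff}
\Pb_\infty(S_n\ge0)\le\rho^n,\qquad \Pb_1(S_n<0)\le\rho^n .
\end{equation}

Finally, define
\begin{equation}
\label{eq:b}
b_0=0,\qquad b_j=\max\{N_j(1+b_{j-1}),\,b_{j-1}\},\qquad B=b_{m-1}.
\end{equation}
If $N_2,\dots,N_{m-1}\ge1$, then $B=\sum_{r=1}^{m-1}\prod_{k=m-r}^{m-1}N_k$, the constant of \cite{LB}. Theorem~\ref{thm:main} and Corollary~\ref{cor:opt} together make up the main theorem of that paper.

\begin{theorem}
\label{thm:main}
The $m$\textup{E-CUSUM} algorithm has the following properties.
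\begin{enumerate}
\item For all scale factors and limits, $A=\log\gamma$ gives $\ARL(\Psi_{\mE})\ge\gamma$.
\item For all positive $\beta_1,\dots,\beta_m$ with sum $1$, there are positive scale factors and limits, independent of $A$, such that $\POR_i(\Psi_{\mE})=\beta_i$ for every $i$.
\item For all scale factors and limits, and every $A>0$,
\[
\WADD(\Psi_{\mE})\le\E_1[\tau_{\mE}]+B\le\WADD(\Psi_{\textup C})+\frac{B}{1-\rho}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) We have $\E_\infty[e^{Z_n}]=1$ and $e^{C_{n-1}^+}\le e^{C_{n-1}}+1$. Hence $(e^{C_n}-n)_{n\ge1}$ is a $\Pb_\infty$-supermartingale with initial mean $0$. Stopping it at $T\wedge n$ gives $e^A\,\Pb_\infty(T\le n)\le\E_\infty[T]$. If $\E_\infty[T]$ is finite, the probability tends to $1$. In either case $\E_\infty[\tau_{\mE}]\ge\E_\infty[T]\ge e^A$.

\medskip
2) Work under $\Pb_\infty$ with $A=\infty$. The algorithm starts afresh after each test of level $m-1$, so time splits into i.i.d.\ cycles. Let $c_j$ be the mean number of uses of experiment $j$ in a cycle. Then $c_m=\E_\infty[\inf\{n:S_n<0\}]$ does not depend on the parameters and is finite by \eqref{eq:chernoff}. The rest of the cycle has bounded length. By the strong law of large numbers and bounded convergence,
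\[
\POR_j(\Psi_{\mE})=\frac{c_j}{c_1+\dots+c_m}.
\]
It suffices to make $c_j$ equal to $t_j:=c_m\beta_j/\beta_m$. We do so by choosing $(a_{j+1},N_j)$ for $j=m-1,\dots,1$ in turn. Since tests pass nothing back, later choices do not alter $c_j$.

Let $u_1,\dots,u_R$ be the undershoots $|x|$ at level $j+1$ in a cycle. Their law is fixed by the earlier choices. Also $0<\E_\infty[R]\le c_{j+1}$, because $c_{j+1}>0$ and the first observation at level $j+1$ undershoots with positive probability. Let $T_k(h)$ be the CUSUM stopping time with threshold $h$ for the sequence read by the $k$th test of level $j$. Then
\begin{equation}
\label{eq:cj}
c_j=\E_\infty\Big[\sum_{k=1}^R\min\{T_k(a_{j+1}u_k),N_j\}\Big].
\end{equation}
This holds for non-integer $N_j$ too, as the minimum is linear in $N_j$ between consecutive integers. Take $N$ with $N\,\E_\infty[R]>t_j$. For $N_j=N$, the right side of \eqref{eq:cj} tends to $N\,\E_\infty[R]$ as $a_{j+1}\to\infty$, so we can fix an $a_{j+1}$ for which it exceeds $t_j$. It is continuous in $N_j$ and vanishes at $0$. It therefore equals $t_j$ for some $N_j\in(0,N)$.

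\medskip
3) Given the past, a test of level $j<m$ has mean remaining duration at most $b_j$. For integer limits this holds on every path. In general, use induction on $j$. A test that has not yet observed makes at most $N_j$ repetitions on average, each of mean length at most $1+b_{j-1}$. A test that has observed must finish at most one lower test, and then makes at most $(N_j-1)^+$ repetitions on average. This takes mean time at most $b_{j-1}+(N_j-1)^+(1+b_{j-1})\le b_j$.

For $c<0$, let $g(c)\le B$ be the $\Pb_1$-mean duration of a test of level $m-1$ and height $a_m|c|$. Put $g(c)=0$ for $c\ge0$. Conditioning on $(Z_n)$, and then using $C_n\ge S_n$ and \eqref{eq:chernoff}, we get
\begin{equation}
\label{eq:sum}
\E_1[\tau_{\mE}]=\E_1\Big[\sum_{n=1}^T\big(1+g(C_n)\big)\Big]\le\E_1[T]+B\sum_{n\ge1}\rho^n .
\end{equation}
Since $\E_1[T]\le\WADD(\Psi_{\textup C})$, this proves the second inequality.

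For the first, condition on a history up to time $\nu-1$ with no alarm, and let $x$ be the latest value of the sequence $(C_n)$. If $x<0$, the algorithm starts afresh after a mean time of at most $B$, and we are done. If $x\ge0$, the conditional delay is the middle expression in \eqref{eq:sum} with $(C_n,T)$ replaced by $(C_n^x,T^x)$, defined from the same $(Z_n)$ and $C_0^x=x$. We have $C_n^x\ge C_n$, so $T^x\le T$. Before $C^x_n$ first becomes negative, $g(C_n^x)=0$. At that index $C_n$ is negative too, so the two sequences agree afterwards. Thus $g(C_n^x)\le g(C_n)$ for all but at most one $n$, and the conditional delay is at most $\E_1[\tau_{\mE}]+B$.
\end{proof}

Optimality requires a lower bound on the delay of an arbitrary policy.

\begin{theorem}
\label{thm:lower}
Every policy with $\WADD(\Psi)\le W<\infty$ satisfies $\ARL(\Psi)\le We^{IW+1}$.
\end{theorem}

\begin{proof}
Replacing $\tau$ by $\tau\wedge n$ does not increase the delay, so by monotone convergence we may assume that $\tau$ is bounded. Let $\lambda_t=\ell_{U_t}(X_t^{U_t})$. On $\{\tau\ge k\}$ put $d_k=\tau-k+1$ and $L_k=\lambda_k+\dots+\lambda_\tau$. For $t\ge k$ we have $\{\tau\ge t\}\in\F_{t-1}$ and $\E_k[\lambda_t\mid\F_{t-1}]\le I$. Summing over $t$ gives, on $\{\tau\ge k\}$,
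\begin{equation}
\label{eq:wald}
\E_k[L_k\mid\F_{k-1}]\le I\,\E_k[d_k\mid\F_{k-1}]\le IW .
\end{equation}
On the same event, $e^{L_k}$ is the density of $\Pb_k$ with respect to $\Pb_\infty$ on $\F_\tau$, because the rule for selecting experiments is the same under both.

The numbers $\Pb_k(\tau\ge k)=\Pb_\infty(\tau\ge k)$ sum to $\E_\infty[\tau]$. Hence
\[
\Q(k,d\omega)=\frac{\mathbf 1\{\tau\ge k\}\,\Pb_k(d\omega)}{\E_\infty[\tau]}
\]
is a probability law for a change point and a sample path. By \eqref{eq:wald}, Jensen's inequality, and a change of measure,
\[
e^{-IW-1}\le\E_\Q\big[e^{-L_k-d_k/W}\big]\le\frac1{\E_\infty[\tau]}\,\E_\infty\Big[\sum_{k=1}^\tau e^{-(\tau-k+1)/W}\Big]\le\frac{W}{\E_\infty[\tau]}.\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:opt}
Fix the scale factors and limits, and let $A=\log\gamma$. As $\gamma\to\infty$,
\[
\WADD(\Psi_{\mE})\sim\inf_{\Psi:\,\ARL(\Psi)\ge\gamma}\WADD(\Psi)\sim\frac{\log\gamma}{I}.
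\]
In particular, with the parameters from part~2 of Theorem~\ref{thm:main}, the algorithm is asymptotically optimal for \eqref{eq:problem}.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:lower}, the delay $W$ of any policy in the infimum satisfies $IW+\log W+1\ge\log\gamma$. So the infimum is at least $(1-o(1))(\log\gamma)/I$. By Theorem~\ref{thm:main}, $\Psi_{\mE}$ is one of these policies, and by \eqref{eq:sum} its delay is at most $\E_1[T]+B/(1-\rho)$.

It remains to bound $\E_1[T]$. For $c>0$ let $I_c=\E_1[Z_1\wedge c]$. Since $S_k\le C_k\le A$ for $k<T$, Wald's identity gives
\[
I_c\,\E_1[T\wedge n]=\E_1\Big[\sum_{k\le T\wedge n}(Z_k\wedge c)\Big]\le A+c .
\]
Let $n$, then $A$, then $c$ tend to infinity. As $I_c\to I$, we obtain $\limsup_{A\to\infty}\E_1[T]/A\le1/I$.
\end{proof}

\begin{remark}
\label{rem:statement}
Part~2 of Theorem~\ref{thm:main} gives equalities, whereas \cite[Theorem~3]{LB} asks only for $\POR_i\le\beta_i$ with $i\ge2$. Our statement departs from the printed one in two boundary cases, in which the printed one is false.
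\begin{itemize}
\item \textup{Limits below one.} The maximum in \eqref{eq:b} matters only if $N_j<1$ for some $j\ge2$, and it cannot be dropped. Take three Gaussian mean-shift experiments with $N_1=3$ and $N_2=1/4$, so that the printed constant $N_2+N_2N_1$ is $1$. At time $2$, experiment $2$ can produce an arbitrarily large undershoot. The resulting test of level $1$ then lasts three steps with probability arbitrarily close to $1$. Taking $\nu=3$ gives $\WADD(\Psi_{\mE})\ge\E_1[\tau_{\mE}]+3$. Here $B=3$.
\item \textup{Zero budgets.} An intermediate experiment with zero budget cannot in general stay in the list. For $m=3$, $\POR_2=0$ forces $N_2=0$, and then $\POR_3=1$. Once such experiments are removed, Theorem~\ref{thm:main} meets every budget exactly.
\end{itemize}
\end{remark}

\subsection{Optimality Within a Constant}
\label{sec:second}

The introduction of \cite{LB} also describes the algorithm as second-order optimal. This goes beyond its main theorem, since a competing policy may mix experiments and could be faster than $\Psi_{\textup C}$. We prove the stronger claim under a second moment condition on experiment $m$, and do not assert it otherwise. The proof reweights the measure $\Q$. Let $\rho_*=\max_i\int\sqrt{f_0^if_1^i}<1$.

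\begin{theorem}
\label{thm:second}
Every policy with $\WADD(\Psi)\le W<\infty$ satisfies $\ARL(\Psi)\le e^{IW+1}/(1-\rho_*)$. If $\E_1[(Z_1^+)^2]<\infty$, then both delays in Corollary~\ref{cor:opt} equal $(\log\gamma)/I+O(1)$.
\end{theorem}

\begin{proof}
Keep the notation from the proof of Theorem~\ref{thm:lower}, with $\tau$ bounded. Put $V_0=0$, $V_n=\max\{V_{n-1},1\}e^{\lambda_n}$, and $w_n=(1-V_{n-1})^+$. Then $V_\tau=\sum_{k\le\tau}w_ke^{L_k}$. Let $M=\E_\infty[\sum_{k\le\tau}w_k]$, and now take
\[
\Q(k,d\omega)=w_k\mathbf 1\{\tau\ge k\}\,\Pb_k(d\omega)/M .
\]
Since $w_k$ is $\F_{k-1}$-measurable, $\Q$ is a probability law and \eqref{eq:wald} gives $\E_\Q[L_k]\le IW$. A change of measure gives $\E_\Q[1/V_\tau]\le1/M$, so $\log M\le\E_\Q[\log V_\tau]$ by Jensen's inequality.

If $w_k>0$, then $V_\tau=e^{L_k}\max_{k-1\le t<\tau}e^{-(\lambda_k+\dots+\lambda_t)}$. Under $\Pb_k$, given $\F_{k-1}$, the terms of the maximum form a nonnegative supermartingale that starts at $1$. The maximum thus exceeds $e^y$ with probability at most $e^{-y}$, and its logarithm has mean at most $1$. Hence $\log M\le IW+1$. Moreover,
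\[
\E_\infty\big[\sqrt{V_n}\mid\F_{n-1}\big]\le\rho_*\max\{\sqrt{V_{n-1}},1\}\le\sqrt{V_{n-1}}+w_n-(1-\rho_*).
\]
Summing over $n\le\tau$ gives $(1-\rho_*)\E_\infty[\tau]\le M$, which proves the first claim.

For the second, we use Lorden's overshoot inequality \cite[Theorem~1]{lorden70}: when a random walk with i.i.d.\ steps $Z$ of positive mean first exceeds a level $A\ge0$, its mean overshoot is at most $\E[(Z^+)^2]/\E[Z]$. As $T\le\inf\{n:S_n>A\}$, Wald's identity gives $\E_1[T]\le A/I+\E_1[(Z_1^+)^2]/I^2$. Combine this with $\WADD(\Psi_{\mE})\le\E_1[T]+B/(1-\rho)$.
\end{proof}

\section{QCD with Experiment Design and Data Efficiency}
\label{sec:de}

Suppose now that a policy may also stay idle, and that $\beta_0=1-\sum_{i=1}^m\beta_i$ is positive. The DE$m$E-CUSUM algorithm \cite[Algorithm~9]{LB} adds a level $0$, with limit $N_0$ and scale factor $a_1$. At this level, step~1 observes nothing and adds a constant $\mu>0$ to $x$. The following result is \cite[Theorem~5]{LB}, with the corrections of Remark~\ref{rem:statement}.

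\begin{theorem}
For every $\mu>0$, Theorem~\ref{thm:main} holds for the \textup{DE}$m$\textup{E-CUSUM} algorithm, with budgets $\beta_0,\dots,\beta_m$ and with $b_0=N_0$ in \eqref{eq:b}. Theorems~\ref{thm:lower} and~\ref{thm:second} and Corollary~\ref{cor:opt} hold as well, over all policies that may stay idle.
\end{theorem}

\begin{proof}
Parts~1 and~3 of Theorem~\ref{thm:main} use only the bounds on the durations of the lower tests. Part~2 has one more stage, $j=0$. That stage requires only that $T_k(h)=\lfloor h/\mu\rfloor+1$ tend to infinity with $h$, and that the heights tend to infinity with $a_1$. The latter holds whether the undershoot is measured from the current zero level or, as in \cite[Algorithm~7]{LB}, from $0$.

In Theorem~\ref{thm:lower}, an idle step has $\lambda_t=0$, so \eqref{eq:wald} still holds. For Theorem~\ref{thm:second}, regard staying idle as a second copy of experiment $m$ whose outcome the policy ignores. This changes none of $\ARL$, $\WADD$, $I$, and $\rho_*$. The corollary follows as before.
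\end{proof}

\section{Conclusion}

The main theorem on the $m$E-CUSUM algorithm depends on two features of its design: the lower tests have limited duration, and they do not influence the tests above them. With the first, a geometric series bounds the added delay by $B/(1-\rho)$. With the second, the budgets can be met one at a time. The inequality $\ARL\le We^{IW+1}$ then gives asymptotic optimality for any number of experiments, with or without idle steps, assuming only that the divergences in \eqref{eq:order} are positive and finite.

\begin{thebibliography}{99}

\bibitem{page}
E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, pp. 100--115, 1954.

\bibitem{lorden71}
G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, no.~6, pp. 1897--1908, 1971.

\bibitem{moustakides}
G.~V. Moustakides, ``Optimal stopping times for detecting changes in distributions,'' \emph{Ann. Statist.}, vol.~14, no.~4, pp. 1379--1387, 1986.

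\bibitem{LB}
P.~V.~N. Lubenia and T.~Banerjee, ``Quickest change detection with cost-constrained experiment design,'' arXiv:2509.14186, 2025.

\bibitem{BV}
T.~Banerjee and V.~V. Veeravalli, ``Data-efficient quickest change detection in minimax settings,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~10, pp. 6917--6931, 2013.

\bibitem{lai}
T.~L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~7, pp. 2917--2929, 1998.

\bibitem{VFM}
V.~V. Veeravalli, G.~Fellouris, and G.~V. Moustakides, ``Quickest change detection with controlled sensing,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~5, pp. 1--11, 2024; arXiv:2310.17223.

\bibitem{LB2}
P.~V.~N. Lubenia and T.~Banerjee, ``Robust quickest change detection with cost-efficient experiment design and unknown post-change model,'' arXiv:2610.16055, 2026.

\bibitem{RR}
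A.~Ram and A.~Ramdas, ``Asymptotically optimal sequential change detection for bounded means,'' arXiv:2602.05272, 2026.

\bibitem{ramdas}
A.~Ramdas, ``A complete characterization of sequential testability and change detectability in i.i.d.\ models,'' arXiv:2609.05752, 2026.

\bibitem{cao}
Y.~Cao, ``The first-order value of free covariates in budgeted risk monitoring,'' arXiv:2611.00576, 2026.

\bibitem{PT}
M.~Pollak and A.~G. Tartakovsky, ``Optimality properties of the Shiryaev--Roberts procedure,'' \emph{Statist. Sinica}, vol.~19, pp. 1729--1739, 2009.

\bibitem{lorden70}
G.~Lorden, ``On excess over the boundary,'' \emph{Ann. Math. Statist.}, vol.~41, no.~2, pp. 520--527, 1970.

\end{thebibliography}

\end{document}
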